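# Teaching from a Pool Takes Superlinearly Many Examples: The Sample Compression Conjecture Fails for Measurable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who may use every instance of a finite domain can teach any hypothesis to a suitable sequential learner with $d$ examples, where $d$ is the VC dimension. If the teacher is confined to a finite pool that the learner does not know, the analogous linear bound is the sample compression conjecture. We disprove the conjecture for measurable learners. We construct Borel classes of VC dimension at most $d$ for which every measurable learner needs $\Omega(d^{5/4}/\log^{5/2}d)$ examples from some pool. The learner may be improper, may collude with the teacher, and may receive $2^{\Omega(d)}$ bits of side information. The conjecture for non-measurable learners, equivalently for finite classes, remains open.

## 1 Introduction

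A central question in machine teaching is whether the number of examples needed for teaching can be linear in the VC dimension $d$. For finite classes and a teacher with access to the whole domain, the answer is now known. The recursive and non-clashing batch models have worst-case complexity $\Theta(d^2)$ [HWLW17, CLW26, HS26a]. Sequential preference-based learners need only $d$ examples [MCVZS19].

The sequential bound rests on a reduction of Floyd and Warmuth [FW95], who asked for more. Their teacher holds an arbitrary finite pool of labeled examples, and the learner must recover all its labels from a few of them. The *sample compression conjecture* says that $O(d)$ examples always suffice [LW86, FW95]. Moran and Yehudayoff [MY16] proved the bound $2^{O(d)}$, and Cai et al. [C+26] recently proved $O(d^2\log^2 d)$. Superlinear lower bounds have been shown for stable schemes [HS26a] and proper schemes [HS26b]. The general constructions are neither stable nor proper, so these lower bounds do not apply to them.

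In this paper we assume only that the learner is a measurable map. Some such assumption is implicit in the generalization bound of [LW86], which motivates the conjecture and bounds the probability of an event defined by the learner. Our main results are as follows.

- We construct Borel classes for which every measurable learner needs $\tilde\Omega(d^{5/4})$ examples (§3). This covers every batch or sequential preference-based learner with a measurable output. It limits the extension to infinite classes proposed in [MCVZS19].
- We isolate a finite obstruction, called a *relay system*, and construct one that withstands $k$ examples with complexity $\tilde O(k^{4/5})$ (§4).
- We turn any relay system into a class of total binary functions with small VC dimension (§5).

| Examples come from | Learner | Upper bound | Lower bound |
|---|---|---|---|
| whole finite domain | recursive or non-clashing | $O(d^2)$ | $\Omega(d^2)$ |
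| whole finite domain | sequential | $d$ | $\Omega(d)$ |
| arbitrary finite pool | arbitrary | $\tilde O(d^2)$ | $\Omega(d)$ |
| arbitrary finite pool | measurable | $2^{O(d)}$ | $\tilde\Omega(d^{5/4})$ **(this paper)** |

*Table 1: Worst-case complexity at VC dimension $d$.*

## 2 The Teaching Model

**The teaching domain.** Let $\mathcal X$ and $\Omega$ be compact metric spaces. A class $\mathcal H=\{c_h:h\in\Omega\}$ of functions $\mathcal X\to\{0,1\}$ is *Borel* if $(h,x)\mapsto c_h(x)$ is Borel. A *pool* is a finite set $Z\subseteq\mathcal X\times\{0,1\}$ consistent with some member of $\mathcal H$.

**The learner.** A learner using $k$ examples and $b$ bits is a map
$$L:(\mathcal X\times\{0,1\})^{\le k}\times\{0,1\}^b\times\mathcal X\to\{0,1\}.$$
It may depend on $\mathcal H$ in any way. We call it *measurable* if it is universally measurable. Every Borel map qualifies.

**Teaching objective.** A pool $Z$ can be *taught* to $L$ if there are a sequence $\mathbf z$ of at most $k$ elements of $Z$ and a string $\beta$ such that $L(\mathbf z,\beta,x)=y$ for all $(x,y)\in Z$. A learner to which every pool can be taught is precisely the reconstruction map of a labeled sample compression scheme, with order and repetitions allowed.

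A preference-based learner in the sense of [MCVZS19], with an initial hypothesis and a tie-breaking rule, defines such a map with $b=0$. Its output is the hypothesis that it holds after receiving $\mathbf z$. We impose no collusion-freeness condition.

## 3 The Complexity of Teaching

Let $\mathsf{PTD}_b(\mathcal H)$ be the least $k$ such that every pool can be taught to one measurable learner using $k$ examples and $b$ bits.

For a Borel class, $2^{O(d)}$ examples and bits suffice. Indeed, the scheme of [MY16] takes a majority vote over the outputs of a fixed consistent learner, which can be chosen measurable by the Jankov–von Neumann selection theorem.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $d$, some Borel class $\mathcal H$ of VC dimension at most $d$ satisfies*
$$\mathsf{PTD}_b(\mathcal H)\ \ge\ c\,\frac{d^{5/4}}{\log^{5/2}d}\qquad\text{for all } b\le 2^{cd}.$$

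The proof uses one definition (Definition 1) and two lemmas (Lemmas 2 and 3). Logarithms are to base 2.

## 4 Relay Systems

### 4.1 Definition

Our hard pools have one instance in each *slot* of a finite set $S$. We describe a hypothesis on a pool by a vector $q\in\{1,0,*\}^S$. The entry $1$ means that it copies the pool's label, $0$ means that it predicts zero, and $*$ leaves its prediction unspecified.

**Definition 1 (Relay system).** A *$(k,M)$-relay system* consists of

- a finite set $S$ with $|S|\ge k$;
- for each $k$-subset $T\subseteq S$, a set $F(T)\subseteq S\setminus T$ of size $M$;
- a family $\mathcal Q\subseteq\{1,0,*\}^S$ containing the all-ones vector $\mathbf 1$;
- an injective preference function $\sigma:\mathcal Q\to\mathbb R$, with smaller values preferred.

It must satisfy two conditions.

**(S)** Replacing a $*$ by $0$ in a member of $\mathcal Q$ gives a preferred member.

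**(R)** If $q\in\mathcal Q$ has a $1$ in $F(T)$, then for every $z\in F(T)$ some $q'\in\mathcal Q$ preferred to $q$ has $q'|_T=q|_T$ and $q'(z)=*$.

We write $\Pi(r)$ for the largest number of restrictions of $\mathcal Q$ to a set of at most $r$ slots.

Thus the most preferred vector with any given restriction to $T$ is zero on all of $F(T)$. This is designed to defeat the learner of [C+26], which votes among the most preferred hypotheses for the possible labelings of $T$. Changes of hypothesis that are invisible on $T$ also drive the lower bounds of [CLW26, HS26a].

### 4.2 Complexity Results

**Lemma 2.** *For every sufficiently large integer $R$ and every $M\ge1$, there is an $(R^5,M)$-relay system in which every vector has $O(R^4)$ stars,*
$$\log\Pi(r)=O\big(R^4(\log r+\log^2R)\big),\qquad\text{and}\qquad \log(|S|/M)\le 2^{O(R^2\log R)}.$$
*The implied constants are absolute.*

Here is the idea. Each slot has a load and a random threshold, and normally has value $0$ once its load reaches its threshold. A relay step raises all loads slightly but preserves the values on $T$, which creates exceptions. Each exception adds load to $F(T)$. Too many exceptions therefore switch off $F(T)$, and then (R) demands nothing. The full proof is in Appendix A.

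## 5 From Relay Systems to Hypothesis Classes

**Lemma 3.** *Suppose every vector of a $(k,M)$-relay system has at most $s$ stars. Then there are a Borel class $\mathcal H$ and a random pool with the following properties.*

*(i) If $\mathcal H$ shatters $r\ge1$ instances, then $2^r\le 8r(rM+1)^2\,4^s\,\Pi(r(k+2))^2$.*

*(ii) For every measurable learner using $k$ examples and $b$ bits, the pool can be taught with probability at most $6\cdot2^{b-M}(|S|+1)^k$.*

For each $T$, we place each pool in a finite family of pools that share their examples on $T$ and have unpredictable labels on $F(T)$. These families are glued in a tree-like way. The relay system extends the labels of each pool to all other pools, and the tree structure keeps the VC dimension small. The full proof is in Appendix B.

**Proof of Theorem 1.** Put $k=R^5$, $b_0=2^{\lceil R^4\log^2R\rceil}$ and $M=2b_0$. Apply Lemma 3 to the system of Lemma 2.

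By (i), the size of a shattered set satisfies $r=O(R^4(\log r+\log^2R))$. So the VC dimension is at most $CR^4\log^2R$ for an absolute constant $C$.

For large $R$ we have $k\log(|S|+1)+3<b_0$. Hence the probability in (ii) is less than one whenever $b\le b_0$, and $\mathsf{PTD}_b(\mathcal H)>R^5$. Finally, take the largest $R$ with $CR^4\log^2R\le d$. ∎

## 6 Discussion and Conclusion

Theorem 1 rules out every proof of the sample compression conjecture that yields measurable learners for Borel classes. It does not settle the conjecture for finite classes. The compactness theorem of [BL98] passes from finite classes to infinite ones, but it does not provide measurability.

Measurability is used once, in the averaging argument of §B.6, and our hard pools need it. Any finite family of them embeds in a tree. Once that tree is rooted, a pool can be named by one instance that it does not share in the direction of the root. A counterexample among finite classes would therefore need a further idea.

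The correct exponent also remains open. Lemma 3 loses only logarithmic factors here, so better relay systems would improve Theorem 1 directly.

---

## A Supplementary Materials for §4: Proof of Lemma 2

Both appendices use the following Chernoff bound. If $X$ is a sum of independent indicators and $a\ge6\,\mathbb EX$, then $\Pr[X\ge a]\le2^{-a}$.

Let $R$ be large, write $u_+=\max(u,0)$, and set
$$k=R^5,\quad \tau=\tfrac1R,\quad m=60R^4,\quad \varepsilon=\tfrac1m,\quad D=2R,$$
$$W=50,\quad \lambda=4R^2,\quad \eta=\tfrac1{400R^3},\quad \delta=\tfrac{e^{-R}}{2R}.$$
Then $\varepsilon\le\eta$, $\lambda\eta\le\frac12$, and
$$(2k+2)\cdot 3/\delta<2^D.\tag{A.1}$$

### A.1 Names and meters

We need a digraph in which any $k$ vertices have a common out-neighbor and there is no closed walk of length between $1$ and $\ell=6RD$. Such digraphs are known; see [AHLNVW15], which builds on work of Haight. We give a construction in order to bound the size.

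A vertex is a tuple $(c,B_1\subseteq\dots\subseteq B_\ell)$ of an element and subsets of $[(2k)^{\ell+1}]$, with $|B_j|\le(2k)^j$ and $c\notin B_\ell$. Put an edge from $(c,B)$ to $(c',B')$ if $c\in B'_1$ and $B_j\subseteq B'_{j+1}$ for all $j<\ell$.

A walk of length $j\le\ell$ puts the initial $c$ into the final $B_j$, so it is not closed. Given at most $k$ vertices, let $B'_1$ consist of their elements $c$, and let $B'_{j+1}$ be the union of $B'_1$ and their sets $B_j$. Any $c'\notin B'_\ell$ completes a common out-neighbor.

We call the vertices *names*. A *meter* is a tuple $x=(a(x),B_1(x)\subseteq\dots\subseteq B_D(x))$. Here $a(x)$ is a name, and $B_j(x)$ is a set of at most $(2k)^j$ names, each having a walk of length between $1$ and $j$ to $a(x)$. The set $\mathcal M$ of meters satisfies $\log\log|\mathcal M|=O(R^2\log R)$.

Let $d_x(a)$ be the least $j$ with $a\in B_j(x)$, or $\infty$ if there is none.

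For a set $Y$ of at most $k$ meters, define a meter $x=x(Y)$ as follows. Its name is a common out-neighbor of the names $a(y)$, $y\in Y$. Its sets are $B_1(x)=\{a(y):y\in Y\}$ and $B_{j+1}(x)=B_1(x)\cup\bigcup_{y\in Y}B_j(y)$. Then $x\notin Y$, and for $y\in Y$,
$$d_x(a(y))=1,\qquad d_x(a)\le d_y(a)+1\ \text{ if }d_y(a)<D,\qquad d_y(a(x))=\infty.\tag{A.2}$$
The last equality holds because there are no short closed walks.

**Lemma 4.** *Let $P$ be a set of at most $m$ meters, with an edge $y'\to y$ whenever $d_y(a(y'))<\infty$. Let $n_j$ count the walks in $P$ with $j$ vertices, with $n_0=1$. Then $\sum_{j\ge0}(\varepsilon R)^jn_j\le2e^R$.*

**Proof.** This digraph has no cycle with at most $6R$ vertices. So a walk with $j\le6R$ vertices repeats no vertex and is determined by its vertex set. Hence $(\varepsilon R)^jn_j\le (R/m)^j\binom mj\le R^j/j!$. At $j=6R$ this is at most $\frac12$. Now use $n_{j+6R}\le n_jn_{6R}$. ∎

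### A.2 Atoms, keys and slots

An *atom* $(a,g,\omega)$ has a name $a$, a radius $g\in\{0,\dots,D\}$ and a weight $\omega>0$. Its *contribution* to a meter $x$ is $\omega2^{-(d_x(a)-g)_+}$, which is zero if $d_x(a)=\infty$.

A *profile* is a function on $\mathcal M$ obtained by adding a constant $t\in[0,3]$ to the contributions of finitely many atoms of total weight at most $W$.

A table $\theta:\mathcal M\to(0,1]$ is *good* for $Y\subseteq\mathcal M$ if, for every profile $f$, at most $m$ meters $y\in Y$ satisfy $|f(y)-\theta(y)|\le4\tau$. Otherwise it is *bad* for $Y$.

**Lemma 5.** *Let $N_0=\lceil k\log(|\mathcal M|+1)\rceil+1$ and $N=(2k+2)N_0$. There are tables $\theta_1,\dots,\theta_N$ such that, for each $Y$ with $|Y|\le k$, at most $N_0$ of them are bad for $Y$.*

**Proof.** Fix $Y$. We use Maurey's sampling argument. Given a profile, draw $n=\lceil2W^2R^2\ln(4k)\rceil$ atoms independently. Each draw selects an atom with probability $\omega/W$, and selects nothing with the remaining probability. Give each drawn atom weight $W/n$, and round $t$ to a multiple of $\tau/2$. By Hoeffding's inequality, some outcome is within $\tau$ of the profile on all of $Y$.

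Each draw has at most $1+(D+1)k(2k)^D$ possible restrictions to $Y$. So the approximations have $2^{O(R^3\log^2R)}$ restrictions to $Y$ in total.

Choose the entries of $\theta$ independently and uniformly. A fixed approximation is within $5\tau$ of $\theta$ at no more than $10\tau k=m/6$ meters of $Y$ in expectation. Thus $\theta$ is bad with probability at most $2^{O(R^3\log^2R)-m}\le1/(12k+12)$.

Among $N$ independent tables, at least $N_0$ are bad for $Y$ with probability at most $2^{-N_0}$. A union bound over $Y$ finishes the proof. ∎

We call the indices $\kappa\in[N]$ *keys*. Note that $\log N=O(R^2\log R)$. The slots are
$$S=\{(x,K,i):x\in\mathcal M,\ K\subseteq[N],\ |K|\le N_0,\ i\in[M]\},$$
so $\log(|S|/M)\le2N$.

For a $k$-set $T$ of slots, let $Y_T$ be its set of meters, and let $K_T$ be the set of keys whose tables are bad for $Y_T$. Put
$$F(T)=\{(x(Y_T),K_T,i):i\in[M]\}.$$

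### A.3 Configurations

A *configuration* consists of the following data.

- A key $\kappa$. We write $\theta=\theta_\kappa$.
- An integer $n\ge0$ such that $t=n\delta\le3$.
- A set $Y$ of at most $k$ *tracked* meters, for which $\theta$ is good.
- For each $y\in Y$, a color $\chi_y\in\{0,1\}$ and a real number $\nu_y$, with $\nu_y\ge\theta(y)$ if $\chi_y=0$.
- A set $J$ of slots.
- A finite list of *loose* atoms, each of weight $\eta$.

These data also determine *bound* atoms. Each slot in $J$, with meter $x$, has the atom $(a(x),0,\varepsilon)$. Each tracked $y$ of color $1$ has the atom $(a(y),0,\varepsilon c_y(\nu_y))$, where
$$c_y(\nu)=\min\{1,\ R(\nu-\theta(y)-\tau)_+\}.$$
Atoms of weight zero are omitted.

List all the atoms as $(a_i,g_i,\omega_i)$, with contributions $b_i(\cdot)$. The *load* is $f=t+\sum_ib_i$. We require $\sum_i\omega_i\le W$ and
$$\Phi:=\sum_i\omega_i2^{g_i}+\sum_{y\in Y}\sum_{\pm}e^{\pm\lambda(t-\nu_y)}\prod_i\big(1\pm\lambda b_i(y)\big)\ \le\ (2k+2)n.\tag{A.3}$$

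All terms of $\Phi$ are positive, and $\Phi<2^D$ by (A.1). Using $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $\sum_ib_i(y)^2\le\eta W$, we obtain
$$|f(y)-\nu_y|\le D/\lambda+\lambda\eta W=\tau\qquad(y\in Y).\tag{A.4}$$

There are at most $W/\varepsilon=50m$ bound atoms of weight $\varepsilon$. Every other bound atom belongs to a tracked meter with $|f(y)-\theta(y)|\le3\tau$. So there are at most $51m$ bound atoms.

Define $\bar f$ by rounding $t$, and the contribution of each bound atom, down to a multiple of $k^{-2}$. Then $f-\tau\le\bar f\le f$. The *default color* of a meter $x$ is $1$ if $\bar f(x)<\theta(x)$, and $0$ otherwise. Untracked meters have their default color.

At most $51m$ tracked meters differ from their default color. To see this, use (A.4). If $f(y)<\theta(y)-4\tau$, both colors are $1$. If $f(y)>\theta(y)+4\tau$, the default color is $0$, and $\chi_y=1$ forces an atom of weight $\varepsilon$. At most $m$ tracked meters remain.

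The *vector* of the configuration is $*$ on $J$. At any other slot $(x,K,i)$, it is $0$ if $\kappa\in K$, and is the color of $x$ otherwise. The *rank* of the configuration is $(n,|J|)$, ordered lexicographically.

### A.4 The relay step

**Lemma 6.** *Suppose the vector of a configuration has a $1$ at some $z'\in F(T)$, and let $z\in F(T)$. Then some configuration of higher rank has the same vector on $T$ and a $*$ at $z$.*

**Proof.** Put $x=x(Y_T)$. The hypothesis implies that $\theta$ is good for $Y_T$, that $x$ has color $1$, and that $z'\notin J$.

Suppose first that $f(x)\ge2$. The default color of $x$ is then $0$, so $x$ is tracked. By (A.4), its atom has weight $\varepsilon$. Stop tracking $x$, and add $z$ to $J$; if $z$ is already in $J$, add $z'$ instead. The list of atoms is unchanged, $\Phi$ decreases, and the rank increases. The vector on $T$ is unchanged because $x\notin Y_T$.

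Now suppose that $f(x)<2$. Then $(n+1)\delta\le3$. We proceed in five steps.

*Step (i): track $Y_T$.* Each $y\in Y_T\setminus Y$ keeps its current color and receives $\nu_y=f(y)$. If its color is $0$, then $\nu_y\ge\theta(y)$. If its color is $1$, then $c_y(\nu_y)=0$, so no atom is created. Each of its two terms in $\Phi$ is at most $1$.

Replace $Y$ by $Y_T$ and $J$ by $J\cap T$. Atoms bound to discarded meters or slots become loose, for now with their old weights. Altogether, $\Phi$ increases by at most $2k$.

*Step (ii): prune.* For a loose atom $(a,g,\omega)$, put $j=\min_{y\in Y_T}d_y(a)$. Delete the atom if $j=\infty$. If $g<j<\infty$, replace it by $(a,j,\omega2^{g-j})$. Contributions to $Y_T$ are unchanged, and $\Phi$ does not increase.

By (A.2), the new weight of each loose atom with $j<D$ is at most twice its original contribution to $x$. The same holds for each remaining bound atom. The loose atoms with $j=D$ now have radius $D$. Their total weight is at most $1$, because $\sum_i\omega_i2^{g_i}<2^D$. So the total weight is now at most $2f(x)+1<5$.

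*Step (iii): advance the clock.* Let $P$ consist of the meters $y\in Y_T$ of color $1$ with $|f(y)-\theta(y)|\le4\tau$. Since $\theta$ is good for $Y_T$, we have $|P|\le m$. We seek a solution of
$$\Delta_y=\delta+\sum_{u\in P}\varepsilon\big[c_u(\nu_u+\Delta_u)-c_u(\nu_u)\big]2^{-d_y(a(u))}\qquad(y\in Y_T).$$

Iterate the right-hand side, starting from zero. The iterates increase. Since each $c_u$ is $R$-Lipschitz, induction and Lemma 4 show that every iterate satisfies
$$\delta+\varepsilon R\sum_{u\in P}\Delta_u\le\delta\sum_{j\ge0}(\varepsilon R)^jn_j\le\tau.$$
So the iterates converge to a solution with $0\le\Delta_y\le\tau$.

Increase $n$ by one and each $\nu_y$ by $\Delta_y$. A tracked meter of color $1$ outside $P$ had $|\nu_y-\theta(y)|>3\tau$, so its value of $c_y$ does not change. Therefore the load of each $y\in Y_T$ increases by exactly $\Delta_y$, and the total weight increases by at most $\tau$.

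When a contribution rises from $b$ to $b+\beta$, we have $1\pm\lambda(b+\beta)\le(1\pm\lambda b)e^{\pm\lambda\beta}$. These rises sum to $\Delta_y-\delta$, which is also the decrease in $t-\nu_y$. So no meter's term in $\Phi$ increases.

*Step (iv): add $z$ to $J$.* By (A.2), the new atom contributes nothing to $Y_T$. The total weight is now at most $6$, and $\Phi$ exceeds its original value by at most $2k+1$.

*Step (v): resample.* Independently for each loose atom, change its weight $\omega\le\eta$ to $\eta$ with probability $\omega/\eta$, and delete it otherwise. Since $\Phi$ is affine in each weight, its expectation is unchanged.

Let $E$ be the event that the total weight exceeds $W$. This requires at least $44/\eta$ surviving loose atoms, whereas at most $6/\eta$ are expected. Thus $\Pr[E]\le2^{-44/\eta}\le2^{-D}$. With $n$ denoting the original counter,
$$\mathbb E\big[\Phi+2^D\mathbf 1_E\big]\le(2k+2)(n+1)<2^D.$$
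So some outcome avoids $E$ and satisfies (A.3). It is a configuration of higher rank. The key, the colors on $Y_T$ and the set $J\cap T$ are unchanged, so the vector on $T$ is unchanged. ∎

### A.5 Completing the proof

Let $\mathcal Q$ consist of $\mathbf 1$ and all vectors obtained from the vector of a configuration by replacing any set of stars by zeros. No configuration yields $\mathbf 1$, since some slots have $\kappa\in K$.

Make $\mathbf 1$ least preferred. Order the other vectors by the highest rank of a configuration yielding them, with higher rank preferred. Break ties in favor of fewer stars, and then arbitrarily.

Condition (S) is immediate. For $q\ne\mathbf 1$, condition (R) follows by applying Lemma 6 to a configuration of highest rank yielding $q$, and then replacing the same stars in $T$ by zeros.

For $q=\mathbf 1$, choose a key outside $K_T$ and outside the sets $K$ of the slots in $T$. This is possible because $(k+1)N_0<N$. The configuration with this key, $n=0$, $Y=J=\emptyset$ and no atoms has value $1$ on $T\cup F(T)$. Apply Lemma 6 to it.

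Every vector has at most $50m$ stars. Its restriction to $r$ slots is determined by the following data.

- The key and the rounded value of $t$. These take $O(R^2\log R)$ bits.
- At most $W/\eta=O(R^3)$ loose atoms. Only $r(2k)^D$ names are relevant, so each atom takes $O(\log r+R\log R)$ bits.
- At most $51m$ bound atoms. A rounded contribution to $x$ vanishes unless $d_x(a)\le2\log k$, and it is determined by $a$ and $\lfloor k^2\omega\rfloor$. So each atom takes $O(\log r+\log^2R)$ bits.
- The meters that differ from their default color, and the slots in $J$ with their values. These take $O(m\log(2r+1))$ bits.

Summing gives the bound on $\Pi(r)$ and proves Lemma 2. ∎

## B Supplementary Materials for §5: Proof of Lemma 3

Gluing structures along cosets to avoid cycles is an idea of Otto [O12]. Using acyclic structures to defeat measurable choices is familiar from descriptive combinatorics; see [M16].

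### B.1 Types and transition maps

Fix a prime $p>M2^M$ and $M$ distinct lines through the origin of $\mathbb F_p^2$. For each $k$-set $T\subseteq S$, let $G_T$ be a copy of $\mathbb F_p^2$, with these lines indexed as $L_{T,z}$ for $z\in F(T)$.

Let $\Gamma$ be the free product of the groups $G_T$. Its elements are reduced words. Each letter is a nonidentity element of some $G_T$, and consecutive letters come from different groups.

A *type* $\alpha$ chooses, for every $T$, a subgroup $\alpha_T$ that is trivial, one of the lines $L_{T,z}$, or $G_T$. Types are ordered by inclusion. Let $\Gamma_\alpha$ be the group generated by the $\alpha_T$. The type of a word is the least type containing its letters.

For a slot $v$, define the type $[v]$ by
$$[v]_T=\begin{cases}G_T&v\in T,\\ L_{T,v}&v\in F(T),\\ \{1\}&\text{otherwise.}\end{cases}$$
Put $C(\alpha)=\{v:\alpha\le[v]\}$. We say that $\alpha$ *flips* $v$ if $v\in F(T)$ for some $T$ with $\alpha_T$ nontrivial. If $\alpha_T$ is nontrivial, then $C(\alpha)\subseteq T\cup\{z\}$ for some $z\in F(T)$.

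For $q\in\mathcal Q$, take $q|_{C(\alpha)}$ and replace each $1$ at a flipped slot by $*$. Let $\rho_\alpha(q)$ be the most preferred member of $\mathcal Q$ with the resulting restriction. Such a member exists, because (R) performs each replacement without changing the rest of $C(\alpha)$.

For $a\in G_T$, let $\rho_a$ be the map associated with its type. In particular, $\rho_1$ is the identity.

**Lemma 7.**

*(a) $\rho_\alpha(q)$ has no $*$ outside $C(\alpha)$, and no $1$ at a slot flipped by $\alpha$.*

*(b) If $\beta\le\alpha$, then $\rho_\alpha\rho_\beta=\rho_\alpha=\rho_\beta\rho_\alpha$.*

*(c) If $a,e\in G_T$, then $\rho_{ae}\rho_a=\rho_e\rho_a$ and $\rho_a\rho_{ea}=\rho_a\rho_e$.*

**Proof.** (a) The first claim follows from (S). Suppose there is a $1$ in $F(T)$ with $\alpha_T$ nontrivial. Choose $z\in F(T)$ with $C(\alpha)\subseteq T\cup\{z\}$. If $z\in C(\alpha)$, its value is $0$ or $*$. So (R), followed by (S) if needed, gives a preferred vector with the same restriction to $C(\alpha)$. This is a contradiction.

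(b) We have $C(\alpha)\subseteq C(\beta)$. On $C(\alpha)$, the map $\rho_\beta$ only performs replacements that $\rho_\alpha$ also performs. This gives the first equality. By (a), $\rho_\alpha(q)$ is a candidate for $\rho_\beta(\rho_\alpha(q))$. Every other candidate agrees with it on $C(\alpha)$, and so is less preferred.

(c) Let $\gamma$ be the type whose only nontrivial component is $G_T$. We claim that two letters of $G_T$ with different types have maps whose composition is $\rho_\gamma$. If either type is $\gamma$, use (b). Otherwise, suppose the second letter lies in $L_{T,z}$. The first map preserves $q|_T$ and gives $0$ at $z$, by (a). The most preferred vector with these values is $\rho_\gamma(q)$, again by (a).

Now assume $a\ne1$. If $e$ belongs to the subgroup given by the type of $a$, all four compositions in (c) equal $\rho_a$. Otherwise they all equal $\rho_\gamma$. ∎

### B.2 Infinite words

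Let ${}^*\Gamma$ be the ultrapower of $\Gamma$ along a nonprincipal ultrafilter on $\mathbb N$. Its elements are reduced words of possibly nonstandard length, and the usual cancellation rules hold by Łoś's theorem. A *factor* is an internal interval of a word. "Finite" always means standard finite.

A word of type $\alpha$ is *generic* if it cannot be cut into finitely many factors, each a single letter or of type strictly below $\alpha$. By induction on the type, every word $w$ can be cut into finitely many *pieces*, each a letter or a generic word. Define $\rho_w$ by applying the maps of the types of these pieces, from first to last.

This does not depend on the cutting. Any two cuttings have a common refinement into pieces. When a generic word of type $\alpha$ is cut, some piece is generic of type $\alpha$, so the composition is $\rho_\alpha$ by Lemma 7(b). Consequently,
$$\rho_{ww'}=\rho_{w'}\rho_w\quad\text{whenever the concatenation }ww'\text{ is reduced.}\tag{B.1}$$
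Also, for nonempty $w$, the vector $\rho_w(q)$ depends only on $q|_{C(\alpha)}$, where $\alpha$ is the type of the first letter. This set has at most $k+1$ slots.

For every word $w$ and every $u\in{}^*\Gamma_\alpha$,
$$\rho_{uw}\rho_\alpha=\rho_w\rho_\alpha,\qquad\rho_\alpha\rho_{wu}=\rho_\alpha\rho_w.\tag{B.2}$$
For the first equality, write $u=u'ac$ and $w=c^{-1}ew'$ so that $u'(ae)w'$ is the reduced form of $uw$. Here $a,e$ are either both trivial or are letters of the same $G_T$. By Lemma 7(b,c),
$$\rho_{uw}\rho_\alpha=\rho_{w'}\rho_{ae}\rho_a\rho_\alpha=\rho_{w'}\rho_e\rho_\alpha=\rho_w\rho_\alpha.$$
The second equality is symmetric.

### B.3 The profinite completion

Let $\Omega$ be the profinite completion of $\Gamma$. Since $\Gamma$ is finitely generated and virtually free, $\Omega$ is a compact metrizable group containing $\Gamma$. Let $\Omega_\alpha$ be the closure of $\Gamma_\alpha$.

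We use the following theorem of Herwig and Lascar [HL00, Theorem 3.3].

> Let $F$ be a free group of finite rank. Consider finitely many conditions of the form $x_i^{-1}x_j\in cH$, each with its own $c\in F$ and finitely generated $H\le F$. If the system is solvable in every finite quotient of $F$, then it is solvable in $F$.

A *product set* is a finite product of singletons of $\Gamma$ and groups $\Gamma_\alpha$. Its closure in $\Omega$ is the product of the closures.

**Lemma 8.** *Every finite $A\subseteq\Omega$ has a* lift *$g\mapsto\tilde g\in{}^*\Gamma$ with two properties. First, $g$ and $\tilde g$ have the same image in every finite quotient of $\Gamma$. Second, for all $g,h\in A$ and every product set $P$,*
$$g^{-1}h\in\overline P\iff\tilde g^{-1}\tilde h\in{}^*P.$$

**Proof.** Take finitely many true conditions $g^{-1}h\in\overline P$. After adding intermediate elements, we may assume they have the form $g_i^{-1}g_j\in\gamma\Omega_\alpha$ with $\gamma\in\Gamma$.

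Let $F$ be any free normal subgroup of finite index in $\Gamma$. Write $g_i=f_it_i$ with $f_i\in\overline F$ and $t_i\in\Gamma$. Since $\overline F$ is clopen, each condition says that $f_i^{-1}f_j$ lies in the closure of $F\cap t_i\gamma\Gamma_\alpha t_j^{-1}$. This intersection is a left coset of a finitely generated subgroup of $F$.

The Herwig–Lascar theorem gives a solution $(f'_i)$ in $F$. The elements $f'_it_i\in\Gamma$ satisfy the chosen conditions and agree with the $g_i$ modulo $\overline F$.

There are countably many conditions and finite quotients. Exhaust them and take the class of the resulting sequence in ${}^*\Gamma$. This gives the first property and the forward implication. The reverse implication follows from the first property. ∎

A *leap of type $\alpha$* is an element of $\Omega_\alpha$ outside the abstract group generated by $\Gamma_\alpha$ and the $\Omega_\beta$ with $\beta<\alpha$. By induction on types, every $g\in\Omega$ has an expression
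$$g=\gamma_0g_1\gamma_1\cdots g_n\gamma_n,$$
where $\gamma_i\in\Gamma$ and $g_i$ is a leap of type $\alpha_i$.

The expression is *reduced* if no $g_i\gamma_ig_{i+1}$ belongs to $\Omega_{\alpha_i}\cup\Omega_{\alpha_{i+1}}$. Reduced expressions exist. An offending product in $\Omega_\alpha$ can be rewritten with one leap of type $\alpha$, or with leaps of smaller types only. This decreases the multiset of leap types in the well-founded multiset order.

For a reduced expression, define
$$\rho_g=\rho_{\gamma_n}\rho_{\alpha_n}\cdots\rho_{\gamma_1}\rho_{\alpha_1}\rho_{\gamma_0}.\tag{B.3}$$

**Lemma 9.** *The map $\rho_g$ does not depend on the reduced expression, and $g\mapsto\rho_g$ is Borel. Every finite $A\subseteq\Omega$ has a lift with $\rho_{g^{-1}h}=\rho_{\tilde g^{-1}\tilde h}$ for all $g,h\in A$.*

**Proof.** Take a reduced expression for $g^{-1}h$. Lift a finite set containing $g$ times each partial product of that expression. Then
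$$\tilde g^{-1}\tilde h=\gamma_0w_1\gamma_1\cdots w_n\gamma_n,\qquad w_i\in{}^*\Gamma_{\alpha_i}.$$
Each $w_i$ is generic of type $\alpha_i$. Otherwise Lemma 8 would show that $g_i$ is not a leap of that type.

Consider the cancellation in $w_i\gamma_iw_{i+1}$. If it is infinite, then $u\gamma_iu'=1$ for some finite suffix $u$ of $w_i$ and finite prefix $u'$ of $w_{i+1}$. The further factors that cancel are mutually inverse, so they have a common type $\beta\le\alpha_i,\alpha_{i+1}$.

If $\beta=\alpha_i$, then $\alpha_i\le\alpha_{i+1}$ and $\gamma_i\in\Gamma_{\alpha_{i+1}}$. This puts $g_i\gamma_ig_{i+1}$ in $\Omega_{\alpha_{i+1}}$, which contradicts reducedness. Similarly, $\beta\ne\alpha_{i+1}$.

So cancellation and merging affect only finitely many letters and one factor of smaller type at each end of $w_i$. What remains is a generic word $w'_i$ of type $\alpha_i$. The reduced form of the whole product is $v_0w'_1v_1\cdots w'_nv_n$, where $v_i\in{}^*\Gamma_{\alpha_i}\gamma_i\,{}^*\Gamma_{\alpha_{i+1}}$ and $\alpha_0,\alpha_{n+1}$ are trivial. By (B.1) and (B.2), its map is (B.3).

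Lifting the partial products of two expressions together proves independence. Lifting those of one expression for each pair in $A$ proves the last assertion.

Finally, $\rho_g$ takes finitely many values. The leaps of each type form a Borel set, so each value is taken on an analytic set. By Suslin's theorem, a finite partition into analytic sets is Borel. ∎

### B.4 The class

There is a map $\varphi:\mathbb F_p^2\to\mathbb F_2^M$ with the following property.

**(H)** If each $\psi_i:\mathbb F_p^2\to\mathbb F_2$ is constant on the cosets of the $i$th line, then $\varphi=(\psi_1,\dots,\psi_M)$ on at most a $6\cdot2^{-M}$ fraction of $\mathbb F_p^2$.

Indeed, a uniformly random $\varphi$ fails for a fixed tuple with probability at most $2^{-6p^22^{-M}}\le2^{-6pM}$, and there are $2^{pM}$ tuples.

Let $\varphi_T:\mathbb F_p^2\to\mathbb F_2^S$ place the coordinates of $\varphi$ on $F(T)$, and be zero elsewhere. Let $e\in G_T$ act on $\mathbb F_p^2\times\mathbb F_2^S$ by
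$$(\xi,y)\cdot e=\big(\xi+e,\ y+\varphi_T(\xi)+\varphi_T(\xi+e)\big).$$
This defines a right action of $\Gamma$ on a finite set, and hence actions of $\Omega$ and ${}^*\Gamma$. Let $y(g)$ be the second coordinate of $(0,0)\cdot g$. Right multiplication by $G_T$ preserves $y(g)|_T$.

We call group elements *sites*. The domain is the compact metrizable space
$$\mathcal X=\bigsqcup_{v\in S}\Omega/\Omega_{[v]}.$$
A site $g$ has the instances $x_v(g)=g\Omega_{[v]}$ and the pool
$$Z(g)=\{(x_v(g),y(g)_v):v\in S\}.$$

Put $q(h,g)=\rho_{h^{-1}g}(\mathbf 1)$. For $h\in\Omega$, define
$$c_h(x)=y(g)_v\cdot q(h,g)_v,\quad\text{for any }g\text{ with }x_v(g)=x\text{ and }q(h,g)_v\ne*.\tag{B.4}$$

*A suitable $g$ exists.* Suppose $q(h,g)_v=*$, and take a reduced expression for $h^{-1}g$. By Lemma 7(a), its last letter or leap belongs to $\Omega_{[v]}$. Deleting it preserves both $x_v(g)$ and reducedness. Repeating this removes the star, at the latest when $g=h$.

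*The value does not depend on $g$.* By Lemma 9, it suffices to prove this in ${}^*\Gamma$. Write $h^{-1}g=wu$, where $u$ is the longest suffix in ${}^*\Gamma_{[v]}$.

Along the pieces of $u$, the values $0$ and $*$ at $v$ are preserved. The value $1$ becomes $*$ if some piece flips $v$. If no piece flips $v$, then $y_v$ is preserved as well. So whenever (B.4) applies at $g$, it gives the same value as at $hw$.

Another site in the same coset gives a word $w'=wa$ with $a\in{}^*\Gamma_{[v]}$. Neither $w$ nor $w'$ ends in a letter of $\Gamma_{[v]}$. So if $a\ne1$, it is a single letter of some $L_{T,v}$, and both words end in $G_T\setminus L_{T,v}$. Their last pieces then flip $v$, and their sets $C$ do not contain $v$. By Lemma 7(a), both values are $0$.

Let $\mathcal H=\{c_h:h\in\Omega\}$. The sets $\{(h,x):c_h(x)=i\}$, for $i=0,1$, are analytic and complementary. So $\mathcal H$ is Borel. Since $q(h,h)=\mathbf 1$, the pool $Z(h)$ is consistent with $c_h$.

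### B.5 Proof of part (i)

Suppose the instances $x_{v_j}(g_j)$, $1\le j\le r$, are shattered. Use Lemma 9 to lift the sites $g_j$, the $2^r$ parameters $h$, and sites witnessing all their values in (B.4). It now suffices to count the label vectors that (B.4) produces as $h$ ranges over ${}^*\Gamma$.

The sites and the cosets $gG_T$, joined by incidence, form the ultrapower of the Bass–Serre tree of $\Gamma$. Let $\mathcal T$ be the subtree spanned by the $g_j$. Mark the sites $g_j$, the branching sites of $\mathcal T$, and the neighbors in $\mathcal T$ of its branching cosets.

The degrees of the branching nodes sum to at most $3r$, so at most $4r$ sites are marked. Removing them leaves at most $4r$ components. Each component is a path between two marked sites or a single branching coset.

For a site $a$, a *report* on a set of slots consists of the restriction of $q(h,a)$ to that set, together with the values of $c_h$ at the starred slots of $a$ in the set. On at most $r(k+2)$ slots, the number of possible reports is at most
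$$B=2^s\,\Pi(r(k+2)).$$

For a marked site $a$, let $U_a$ consist of all the $v_j$ and the sets $C(\alpha)$ for the types $\alpha$ of the first letters of the words $a^{-1}g_j$. Then $|U_a|\le r(k+2)$.

If $a$ lies on the path from $h$ to $g_j$, its report on $U_a$ determines the $j$th label. To see this, let $g$ be the first site on the path from $a$ to $g_j$ that contains the $j$th instance. If $g=a$, the report gives the label. Otherwise it determines $q(h,g)$ by (B.1), and $q(h,g)_{v_j}\ne*$ by Lemma 7(a).

Now consider the node of $\mathcal T$ nearest to $h$.

*Case 1: it is a marked site or lies in a path component.* The reports of at most two fixed marked sites determine all the labels. This gives at most $B^2$ label vectors for that site or component.

*Case 2: it is a branching coset of $G_T$.* The path from $h$ enters it from a site $a_0\notin\mathcal T$. It continues through one of at most $r$ marked sites $a_i$. Identify the coset with $\mathbb F_p^2$. In the $M$ chosen directions, at most $rM$ lines pass through the $a_i$.

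We record the position of $a_0$ as follows. If it lies on at least two of these lines, record $a_0$ itself. If it lies on exactly one, in direction $L_{T,z}$, record that line and $y(a_0)_z$. Otherwise record nothing. There are at most $(rM+1)^2$ possible records.

The record determines the type of every $a_0^{-1}a_i$. It also determines $y(a_0)$ on the slots that $a_0$ shares with some $a_i$, which are $T$ and at most $r$ further slots. The report of $a_0$ on these slots determines each $q(h,a_i)$. It also determines the labels at the starred slots of $a_i$, because these slots are shared with $a_0$ by Lemma 7(a). So this coset gives at most $(rM+1)^2B$ label vectors.

Summing over marked sites and components gives $2^r\le8r(rM+1)^2B^2$. ∎

### B.6 Proof of part (ii)

Draw $h$ from the Haar probability measure on $\Omega$, and take the pool $Z(h)$. Let $L$ be a measurable learner.

Fix a string $\beta$ and a sequence of at most $k$ slots, and choose a $k$-set $T$ containing these slots. Let $E$ be the set of $h$ for which $L$, given $\beta$ and the examples of $Z(h)$ in these slots, is correct on all of $Z(h)$. The examples depend continuously on $h$, so $E$ is Haar measurable.

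Consider the sites $he$ for $e\in G_T$. They have the same instances and labels on $T$, so $L$ receives the same message from all of them. For $z\in F(T)$, the instance $x_z(he)$ depends only on $e$ modulo $L_{T,z}$. So does the prediction of $L$ at that instance.

The true labels on $F(T)$ are $\varphi(\xi+e)$ plus a constant vector, for a fixed $\xi$. By (H), the set $E$ contains at most a $6\cdot2^{-M}$ fraction of every coset $hG_T$. Invariance of Haar measure gives $\Pr[E]\le6\cdot2^{-M}$.

There are at most $2^b(|S|+1)^k$ choices of the string and the sequence. A union bound proves (ii), and with it Lemma 3. ∎
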